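# THE ORACLE COST OF DETERMINISTIC EXPLORATION IN CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MinCE algorithm explores as little as a one-step regret certificate permits, yet it still randomizes in every round. We determine how many regression-oracle calls are needed to remove this randomization. Consider realizable contextual bandits with arbitrary contexts, a fixed number of actions, and horizon $T$. The learner has a black-box oracle with log-loss regret at most $B$ on sequences of length up to $T^3$, where $\log T\ll B\le T^{o(1)}$. With $e^{\beta B}$ calls on datasets of its choice, $0\le\beta\le1$, and unrestricted computation, the best deterministic learner has worst-case regret $T^{1/(1+\beta)+o(1)}$. The lower bound holds for two actions, noiseless losses, and the uniform mixture oracle rounded to $\mathcal O(\log T)$ bits. The upper bound holds for every class and noise distribution. We also show that, on some instance, a learner with few calls and small regret that randomizes only its action draws must respect MinCE's exploration floor, up to a constant, in almost every round.

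## 1 INTRODUCTION

Regression-oracle reductions solve contextual bandits by turning predicted losses into a distribution over actions (Foster & Rakhlin, 2020; Foster & Krishnamurthy, 2021). Anonymous (2026) asks how close to greedy that distribution can be. The resulting algorithm, MinCE, plays the least allocation satisfying a one-step regret inequality. With exploration parameter $\gamma$ and a greedy prediction of $1/2$, an action predicted to have loss $1-e^{-L}$ receives probability of order $1/(\gamma L)$. This probability is small but never zero.

That minimum is relative to one certificate, and MinCE queries its oracle only on the observed data. A learner could do much more. It could clone the oracle, feed the copies invented labels, and use their reactions to decide when to explore. It might then choose the greedy action with certainty in most rounds, or avoid randomization altogether. Anonymous (2026, Appendix A) suggests a combination of this kind with the infrequent exploration of Lee & Oh (2025).

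We quantify how far this can go. We allow arbitrary queries and computation, and count only oracle calls. Our contributions are the following.

1. **A lower bound at every call budget** (Theorem 3). For a class of size $M$ accessed through its rounded mixture oracle, a deterministic learner with at most $\frac14(M/(4T^{18}))^\beta$ calls has regret $\Omega(T^{1/(1+\beta)})$, for each $\beta\in(0,1]$.
2. **A matching algorithm** (Theorem 4, Corollary 5). Given any oracle with regret $B\ge\log T$ on sequences of length up to $T^3$, AuditCB is deterministic and makes $e^{\beta B}T^{\mathcal O(1)}$ calls. Its regret is $T^{1/(1+\beta)}$ up to factors polynomial in $B$ and the number of actions. It is not computationally efficient.
3. **An exploration floor without a certificate** (Theorem 6). Suppose a learner randomizes only its action draws, has regret $R$, and makes at most $M^{c/\log T}/24$ calls, for a small constant $c$ and $M\ge T^{40}$. On some two-action instance, with probability at least $1/2$, it gives both actions probability $\Omega(\min\{1,\log M/(R\log T)\})$ in all but $\mathcal O(R)$ rounds.

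## 2 Problem Setting

There are $A\ge2$ actions and $T\ge1000$ rounds. In round $t$, the learner sees $x_t\in\mathcal X$, chooses $a_t$, and observes $\ell_t(a_t)\in[0,1]$. Contexts and loss distributions may depend on the past.

**Assumption 1** (Realizability)**.** *For some $f^*$ in a class $\mathcal F$, the mean of $\ell_t(a)$ given the past and $x_t$ is $f^*(x_t,a)$.*

The expected regret is $\mathbb E\sum_t[f^*(x_t,a_t)-\min_af^*(x_t,a)]$.

**Oracles and calls.** A *dataset* $S$ is a sequence of triples $(x_i,a_i,\ell_i)$ with $\ell_i\in[0,1]$. Put $H=T^3$. An *oracle* is a fixed map $O(S;x,a)\in(0,1)$, defined for $|S|<H$. A *call* is one evaluation of this map. Write

$$P_f(S)=\prod_if(x_i,a_i)^{\ell_i}(1-f(x_i,a_i))^{1-\ell_i},\qquad 0^0=1.$$

Define $P_O(S)$ in the same way, using the oracle's prediction after each prefix of $S$.

**Assumption 2** (Log-loss regret)**.** *$P_f(S)\le e^BP_O(S)$ for all $f\in\mathcal F$ and $|S|\le H$.*

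This is the oracle assumption behind MinCE, with sequence length $T^3$ in place of $T$. The longer length only strengthens our lower bounds. For a class of size $M$, the uniform mixture gives $B=\log M$ at every length (Vovk, 1995).

**Reductions.** An *instance* consists of a class, an oracle, and an environment satisfying both assumptions. A *reduction* knows $T,A,B,\mathcal X$, but accesses $\mathcal F$ only through calls. Its call budget is a hard cap over the whole run.

In a *sampling reduction*, the calls and the action distribution $p_t$ are functions of the observations and oracle answers so far. The only randomness is the draw $a_t\sim p_t$. MinCE is a sampling reduction with $AT$ calls. A *deterministic reduction* is one in which every $p_t$ is a point mass.

## 3 Proposed Algorithm: AuditCB

AuditCB (Algorithm 1) obtains predictions $\widehat y_{t,a}$ from the observed data and plays the greedy action $b_t$ unless an *auditor* requests an action. Each auditor maintains a weighted collection of invented datasets. If the oracle, run on these datasets, assigns noticeable probability to a mean far from $\widehat y_{t,a}$, the auditor requests $a$. Otherwise, it adds datasets that guess such a mean. Correct guesses use up the oracle's regret budget.

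Fix $\beta\in(0,1]$ and put $R_\beta=T^{1/(1+\beta)}$. We measure prediction error by

$$d(u,v)=\big|\arcsin\sqrt u-\arcsin\sqrt v\big|.$$

**Probing the oracle.** For a fixed pair $(x,a)$ and a binary string $s$, let $S\circ s$ append to $S$ one example at $(x,a)$ for each label in $s$. The first lemma extracts an approximate distribution over means from the oracle.

**Lemma 1** (Probing)**.** *Suppose $|S|+n\le H$. With $\mathcal O(Tn^2(n+\log T))$ calls, one can deterministically find $s_0,\dots,s_n\in\{0,1\}^n$, where $s_k$ has $k$ ones, such that*

$$\pi_{S,a}(k):=\binom nk\frac{P_O(S\circ s_k)}{P_O(S)}\qquad\text{satisfies}\qquad\sum_k\pi_{S,a}(k)\le1+\frac1T.$$

**Keeping few datasets.** A *population* is a finite collection of datasets with weights $\omega(S)>0$. A *table* $g$ assigns a multiple of $1/(2H)$ in $[0,1]$ to each pair $(x_s,a)$ seen so far. Define

$$\Phi=\sum_S\omega(S)P_O(S)^\beta,\qquad\Psi_g=\sum_S\omega(S)P_g(S)^\beta.$$

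Call $g$ *admissible* if $P_g(S)\le e^{B+1}P_O(S)$ throughout the population.

**Lemma 2** (Thinning)**.** *Without further calls, any population can be deterministically replaced by a reweighted subpopulation of size $\mathcal O(e^{\beta B}AT^3\log T)$. The replacement preserves $\Phi$. It multiplies $\Psi_g$ by at least $1-1/(10T)$ for every admissible $g$ with $\Psi_g\ge\Phi/6$.*

**Auditors.** The scales are $\varepsilon=2^{-j}$ for $0\le j\le\lceil\frac12\log_2T\rceil$. At scale $\varepsilon$, set

$$n=\Big\lceil\frac{32\log T}{\varepsilon^2}\Big\rceil,\qquad\theta=\frac1{\varepsilon R_\beta},\qquad\Gamma=50\sqrt{\log T},\qquad\kappa=\frac1{A\Gamma\theta^\beta T}.$$

Let $\mathrm{Bin}_u$ be the binomial distribution with parameters $n,u$. Action $a$ is *eligible* at this scale if $\widehat y_{t,a}-\widehat y_{t,b_t}\le2\varepsilon$. For such an action, define

$$\mathrm{Far}_a=\{k:d(k/n,\widehat y_{t,a})\ge\varepsilon/2\},\qquad m_a(k)=\max_{u:\,d(u,\widehat y_{t,a})\le2\varepsilon}\mathrm{Bin}_u(k).$$

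Let $\mathrm{Near}_a$ be the complement of $\mathrm{Far}_a$. Let $\bar\pi_a$ be the average of $\pi_{S,a}$ with weights $\omega(S)P_O(S)^\beta/\Phi$. There are two updates.

- **Test at $a$.** Replace each $S$ by the datasets $S\circ s_k$, $k\in\mathrm{Near}_a$, with weights $\omega(S)\binom nk^\beta\mathrm{Bin}_{\widehat y_{t,a}}(k)^{1-\beta}$.
- **Branch.** Keep each $S$. For every eligible $a$ and $k\in\mathrm{Far}_a$, also add $S\circ s_k$ with weight $\kappa\,\omega(S)\binom nk^\beta m_a(k)^{1-\beta}$.

**Algorithm 1** AuditCB

> **Input:** oracle $O$; parameters $B,\beta,T$. Ties follow a fixed order.
>
> At each scale, create $\lceil70nB\rceil$ auditors. Each holds the empty dataset with weight one.
>
> **For** $t=1,\dots,T$:
> 1. Receive $x_t$. Compute $\widehat y_t$ and $b_t$ from the observed data.
> 2. Each active auditor probes all its datasets at $(x_t,a)$ for each eligible $a$. It *requests* $a$ if $\bar\pi_a(\mathrm{Far}_a)\ge\theta$.
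> 3. If there are requests, *serve* one from an auditor of largest scale by playing its action. Otherwise play $b_t$. Record the loss.
> 4. The served auditor applies Test at $a_t$. Auditors that made no request apply Branch.
> 5. Thin every population. Retire any auditor served more than $4B/\theta$ times.

Every dataset has length at most $nT\le132T^2\log T\le H$, so all calls are permitted.

## 4 Theoretical Guarantees

Section 4.1 gives the lower bound, and Section 4.2 matches it. Section 4.3 returns to learners that randomize. Proofs are in Appendices B and C.

### 4.1 Deterministic learners need exponentially many calls

The *rounded mixture* for a list of $M$ functions is the posterior mean under the uniform prior, rounded to the nearest multiple of $1/(2H^2)$ in $[1/H,1-1/H]$. It predicts $1/2$ if every function has likelihood zero. For the classes below, it satisfies Assumption 2 with $B=\log M+2$.

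**Theorem 3** (Lower bound)**.** *Let $A=2$, $M\ge2$, and $\beta\in(0,1]$. Every deterministic reduction with at most*

$$\frac14\Big(\frac M{4T^{18}}\Big)^\beta$$

*calls has regret at least $\frac12\lfloor T^{1/(1+\beta)}/8\rfloor$ on some instance. The instance has contexts $x_t=t$, noiseless losses, and the rounded mixture of $M$ functions as its oracle.*

For example, take $\log M\asymp\log^2T$ and any polynomial call budget. The theorem applies with $\beta=\mathcal O(1/\log T)$ and gives linear regret. With the same oracle, MinCE has regret $\mathcal O(\sqrt T\log T)$ using $2T$ calls.

### 4.2 The exponent is attained for every oracle

**Theorem 4** (Upper bound)**.** *Under Assumptions 1 and 2 with $B\ge\log T$, for every $\beta\in(0,1]$ there is a deterministic reduction with $e^{\beta B}T^{\mathcal O(1)}$ calls and expected regret*

$$\mathcal O\big(B(A+B)\log^2T\cdot T^{1/(1+\beta)}\big).$$

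The same balance drives both bounds. About $1/\theta$ exploratory rounds force the oracle to assign probability at most $\theta$ to a surprise. With $e^{\beta B}$ calls, the learner can then rule out overlooked surprises of density much above $\theta^\beta$. The two costs are $1/\theta$ and $\theta^\beta T$.

**Corollary 5** (The tradeoff)**.** *Fix $A\ge2$. Suppose $B/\log T\to\infty$, $B=T^{o(1)}$, and $(\log Q)/B\to\beta\in[0,\infty)$. The minimax expected regret of deterministic reductions with $Q$ calls is*

$$T^{\,1/(1+\min\{\beta,1\})+o(1)}.$$

For instance, regret $T^{2/3+o(1)}$ costs $e^{(1/2+o(1))B}$ calls. Regret $T^{1/2+o(1)}$ costs $e^{(1+o(1))B}$ calls, which for a finite class is essentially its cardinality.

### 4.3 How often must a learner with few calls randomize?

**Theorem 6** (Exploration floor)**.** *Let $A=2$, $M\ge T^{40}$, $R\ge1$, and $k=\log M/(12\log T)$. Suppose a sampling reduction makes at most $2^k/24$ calls and has expected regret at most $R$ on every instance with $B=\log M+2$. Then on some noiseless instance with adaptive contexts and a rounded mixture oracle, with probability at least $1/2$,*

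$$\min_ap_{t,a}\ge\min\Big\{\frac12,\frac k{800R}\Big\}$$

*in all but at most $64R$ rounds.*

In this construction, the oracle's default prediction at a new context is $(1/2,1-T^{-3})$, so $L=3\log T$. Tuned MinCE has $\gamma\asymp R/\log M$, where $R$ is its regret bound. The floor therefore has order $1/(\gamma L)$, which is what MinCE plays at these predictions (Anonymous, 2026, Theorem 6). In particular, a reduction satisfying these hypotheses cannot promise to be greedy with certainty in more than $64R$ rounds.

## 5 Conclusion

Additional oracle calls can replace the randomization that MinCE retains. For $\log T\ll B\le T^{o(1)}$, a budget of $e^{\beta B}$ calls with $\beta\le1$ buys exactly the regret exponent $1/(1+\beta)$. The optimal dependence on $A$ and $B$ when they grow polynomially with $T$ remains open.

## A Related work and limitations

**Deterministic learning with an explicit class.** The closest work is Chase & Mehalel (2024). They obtain $\mathcal O(\sqrt{T\log M})$ mistakes deterministically in realizable apple tasting (Helmbold et al., 2000), by exploring when the weight of dissenting experts crosses a threshold. Our request rule follows that idea, and our hard instances have apple-tasting form. Regularized optimistic information-directed sampling (Neu et al., 2024) minimizes a linear objective over action distributions, so it can also play pure actions. Both methods maintain weights over the class. Our results concern what is possible when only a regression oracle is available.

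**Oracle complexity.** Hazan & Koren (2016) and Attias et al. (2026) study oracle costs in full-information learning. Li (2026) separates deterministic and randomized learners of thresholds given an ERM oracle. In our problem, the oracle already solves the full-information task, and the cost comes from bandit feedback. We know of no earlier tradeoff for this interface.

**Borrowed techniques.** Running copies of a learner on guessed labels comes from Ben-David et al. (2009). The envelope $m_a$ and the label choice in Lemma 1 follow the standard analysis of normalized maximum likelihood (Shtarkov, 1987). Lemma 2 is a sampling argument of the kind used by Althöfer (1994). Lemma 8 is the standard likelihood-ratio bound for Hellinger error.

**Limitations.** Thinning uses exhaustive search and exact arithmetic. The upper bound needs the oracle's guarantee on every sequence of length up to $T^3$; a guarantee in expectation is not enough for our proof. The lower bounds use the rounding of the mixture and non-IID contexts. They do not apply to learners that can inspect $\mathcal F$.

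## B Lower bounds

### B.1 A mixture oracle that hides one function

Let $|\mathcal X|\le4^T$. For $Z\subseteq\mathcal X$, define

$$f_Z(x,1)=\tfrac12,\qquad f_Z(x,2)=\mathbf 1\{x\notin Z\}.$$

Losses equal their means. A dataset is *consistent* with $Z$ if all its action-2 labels agree with $f_Z$. Otherwise $P_{f_Z}(S)=0$.

For a list of $M$ such functions, the exact mixture averages the consistent members. Its likelihood is at least $P_f(S)/M$ for every member $f$. Rounding leaves both $\widehat y$ and $1-\widehat y$ at least $1-1/H$ times their exact values. Since $(1-1/H)^H\ge e^{-2}$, Assumption 2 holds with $B=\log M+2$.

Fix $\theta$ on the rounding grid. For a dataset consistent with some set, let $S_0,S_1$ be the sets of contexts with action-2 labels $0,1$, respectively. Put

$$\mu(S)=\theta^{|S_0|}(1-\theta)^{|S_1|}.$$

Call $S$ *light* if $\mu(S)<2H^6/M$. A call *exposes* $Z$ if its dataset is light and consistent with $Z$.

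**Lemma 7** (Decoys)**.** *There is a list of $M-1$ sets with the following property. Let $O_-$ be its rounded mixture, and let $O_Z$ be the rounded mixture after adding $Z$. For every $Z$, the two oracles agree on every call that does not expose $Z$.*

*Proof.* Include each context in each decoy independently with probability $\theta$. Fix $(S_0,S_1)$ from a dataset that is not light, and a context $x$.

The number of consistent decoys has mean $(M-1)\mu(S)\ge H^6$. It is at least $H^6/2$ except with probability $e^{-H^6/8}$. Suppose this holds.

If $x\in S_0\cup S_1$, all consistent functions agree at $x$, so adding $Z$ changes nothing. Otherwise, condition on which decoys are consistent. By Hoeffding's inequality, the fraction of them containing $x$ is within $1/(8H^2)$ of $\theta$, except with probability $2e^{-H^2/64}$. Adding one set moves this fraction by at most $2/H^6<1/(8H^2)$. Both predictions therefore round to $1-\theta$.

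There are at most $(3\cdot4^T)^H\le e^{2TH}$ triples $(S_0,S_1,x)$. Since $3e^{2TH-H^2/64}<1$, one list works for all of them. Finally, adding $Z$ affects neither calls about action 1 nor calls inconsistent with $Z$. □

### B.2 Proof of Theorem 3

Take $\mathcal X=[T]$ and $N=\lceil R_\beta/2\rceil\le R_\beta$. Choose a grid value $\theta\in[1/(4N),1/(2N)]$, fix the decoys of Lemma 7, and put $\rho=\theta^\beta$.

Simulate the reduction with oracle $O_-$, contexts $x_t=t$, and losses $(1/2,1)$. Stop after its $N$th play of action 2, or at time $T$. Let $E$ be the set of simulated rounds in which it plays action 2. Both $E$ and the simulated calls are fixed.

Include each element of $[T]\setminus E$ in $Z$ independently with probability $\rho$. Since $\beta\le1$, we have $1-\rho\le(1-\theta)^\beta$. Also $(1-\theta)^{|E|}\ge1/2$. A fixed light dataset is therefore consistent with $Z$ with probability at most

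$$\rho^{|S_0|}(1-\rho)^{|S_1\setminus E|}\le\big(2\mu(S)\big)^\beta\le\Big(\frac{4T^{18}}M\Big)^\beta.$$

Thus, with probability at least $3/4$, no simulated call exposes $Z$. In that case, the run with losses $f_Z$ and oracle $O_Z$ reproduces the simulation: the answers agree by Lemma 7, and the observed losses agree because $Z\cap E=\emptyset$.

If $|E|=N$, these rounds alone give regret $N/2\ge R_\beta/4$.

Otherwise, the simulation lasts $T$ rounds and $|E|<T/2$. The reduction plays action 1 throughout $Z$, so its regret is at least $|Z|/2$. The binomial variable $|Z|$ has mean at least

$$\frac T2(4R_\beta)^{-\beta}\ge\frac{R_\beta}8.$$

A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence some unexposed $Z$ has $|Z|\ge\lfloor R_\beta/8\rfloor$. □

### B.3 Proof of Theorem 6

Let $x_t$ encode the preceding action–loss pairs. Each pair has three possible values, so $|\mathcal X|\le4^T$. Apply Lemma 7 with $\theta=1/H$. Then $\mu(S)\ge T^{-3|S_0|}/e$. Since $M\ge T^{40}$, every light dataset has $|S_0|>2k$.

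Put $m=\lceil32R\rceil$ and $p_0=\min\{1/2,k/(800R)\}$. When the oracle is $O_-$, a context $x$ determines the reduction's distribution $p(x)$. Call $x$ *low* if $p_2(x)<p_0$. Call it *marked* if it is low and fewer than $m$ of its proper prefixes are low. Include each marked context in $Z$ independently with probability $1/2$.

The *ideal run* uses losses $f_Z$ and oracle $O_-$. The *real run* uses $f_Z$ and $O_Z$. Couple their action draws, so that the runs coincide unless an ideal call exposes $Z$.

**Exposure is unlikely.** In the ideal run, action 2 is played on marked contexts at most $mp_0\le k/24$ times in expectation. With probability at least $23/24$, at most $k$ members of $Z$ are revealed.

Condition on such a transcript. Memberships of contexts where action 2 was not played remain independent, each with probability at most $1/2$. A light dataset can be consistent only if more than $k$ specified such contexts belong to $Z$. A union bound over calls gives

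$$\Pr(\text{exposure})\le\frac1{24}+\frac{2^k}{24}2^{-k}=\frac1{12}.$$

**Few rounds neglect action 2.** Let $Y\le m$ count marked rounds in the ideal run. In each such round, membership of $x_t$ is a fair coin independent of $a_t$, so the expected regret is $1/4$. These rounds contribute at most $m/2$ on any path. The real run is a valid instance for every $Z$, so

$$R\ge\frac{\mathbb EY}4-\frac1{12}\cdot\frac m2,\qquad\text{and hence}\qquad\Pr(Y=m)\le\frac18+\frac16.$$

**Few rounds neglect action 1.** Let $Y'$ count real rounds with $p_{t,1}<p_0$ and $x_t\notin Z$. Each has conditional expected regret at least $1/4$. Thus $\Pr(Y'\ge m)\le4R/m\le1/8$.

The three failure probabilities sum to $1/2$. Outside these events, fewer than $m$ rounds are low. A round with $p_{t,1}<p_0$ is not low, so it lies outside $Z$ and is counted by $Y'$. At most $2(m-1)\le64R$ rounds therefore violate the floor. Averaging gives a fixed $Z$ with the same guarantee. □

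## C Analysis of AuditCB

### C.1 The two subroutines

*Proof of Lemma 1.* The function $q(s)=P_O(S\circ s)/P_O(S)$ is a probability distribution on $\{0,1\}^n$. Put $\delta=1/(2T)$ and start with arbitrary representatives $s_k$.

Suppose $\sum_k\binom nkq(s_k)>1+2\delta$. For a string $s$ with $k$ ones, set $\nu(s)=q(s_k)$ if $q(s_k)\ge\delta2^{-n}$, and $\nu(s)=0$ otherwise. The total mass of $\nu$ exceeds $1+\delta$.

Build a string one bit at a time, never decreasing the ratio of the $\nu$-mass to the $q$-mass of the current prefix. This is possible because a prefix's ratio is a weighted average of its two children's ratios. Each step takes one call. The resulting string satisfies $\nu(s)>(1+\delta)q(s)>0$. Replace the corresponding $s_k$ by $s$, and repeat.

Each replacement divides some $q(s_k)\ge\delta2^{-n}$ by more than $1+\delta$. For each $k$, this happens $\mathcal O(T(n+\log T))$ times. □

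*Proof of Lemma 2.* Draw $K=\lceil5000e^{\beta(B+1)}AT^3\log T\rceil$ datasets independently, with probabilities $\omega(S)P_O(S)^\beta/\Phi$. Give each draw weight $\Phi/(KP_O(S)^\beta)$. This preserves $\Phi$.

For admissible $g$, the new $\Psi_g$ is an unbiased sum of independent terms in $[0,\Phi e^{\beta(B+1)}/K]$. If $\Psi_g\ge\Phi/6$, the Chernoff bound shows that it falls below $(1-1/(10T))\Psi_g$ with probability at most

$$\exp\Big(-\frac K{1200T^2e^{\beta(B+1)}}\Big)<T^{-4AT}.$$

There are at most $(2H+1)^{AT}\le T^{4AT}$ tables, so some sample works for all of them. Exhaustive search finds it from the stored values $P_O(S)$. □

### C.2 Prediction error and binomial estimates

We may assume $A,B\le T$ and $\beta\ge1/\log T$. Otherwise the bound in Theorem 4 exceeds $T$ and needs no calls. In particular, $\beta B\ge1$.

The angle representation gives

$$\sin^2d(u,v)\le|u-v|\le d(u,v),\qquad\sqrt{uv}+\sqrt{(1-u)(1-v)}=\cos d(u,v).$$

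We use three consequences:

$$\mathrm{Bin}_u\{k:d(k/n,u)\ge\varepsilon/4\}\le2/T^2,\tag{1}$$

$$\sum_k\Big(\sqrt{\mathrm{Bin}_u(k)}-\sqrt{\mathrm{Bin}_v(k)}\Big)^2=2\big(1-\cos^nd(u,v)\big)\le n\,d(u,v)^2,\tag{2}$$

$$\sum_km_a(k)\le1+8\varepsilon\sqrt n\le\Gamma.\tag{3}$$

Inequality (1) is the Chernoff bound combined with $\mathrm{KL}(v\|u)\ge-2\log\cos d(u,v)\ge d(u,v)^2$. For (3), write $u=\sin^2\varphi$. The Fisher information in $\varphi$ is $4n$, so $\sum_k|\partial_\varphi\mathrm{Bin}_u(k)|\le2\sqrt n$. Integrate over an interval of length at most $4\varepsilon$.

From now on, $g$ is $f^*$ rounded to a multiple of $1/(2H)$, downward when $f^*\le1/2$ and upward otherwise. Each likelihood factor grows by at most $1+1/H$. Hence $P_g\le eP_{f^*}$, and $g$ is always admissible. Also $d(g,f^*)^2\le2/H$ pointwise. Write $g_{t,a}=g(x_t,a)$ and $e_t=d(\widehat y_{t,a_t},g_{t,a_t})$.

**Lemma 8** (Error on played actions)**.** *With probability at least $1-1/T$, $\sum_te_t^2\le7B$.*

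*Proof.* Put $u=\widehat y_{t,a_t}$, $v=f^*(x_t,a_t)$, and $d_t=d(u,v)$. The square root of the one-step likelihood ratio of $u$ to $v$ is convex in the observed loss. Its conditional mean is therefore at most $\cos d_t\le e^{-d_t^2/2}$. The same holds when $v\in\{0,1\}$, since the loss then equals $v$ almost surely.

For the observed dataset $S$, it follows that

$$\mathbb E\Big[\sqrt{P_O(S)/P_{f^*}(S)}\;e^{\sum_td_t^2/2}\Big]\le1.$$

Assumption 2 and Markov's inequality give $\sum_td_t^2\le B+2\log T\le3B$ with probability at least $1-1/T$. Finally, $e_t^2\le2d_t^2+4/H$. □

### C.3 One auditor at each scale succeeds

Fix a run on which Lemma 8's bound holds. Each round serves at most one auditor. At each scale, some auditor therefore satisfies

$$\sum_{t:\text{ it is served}}e_t^2\le\frac1{10n}.\tag{4}$$

Call it *good*. A *miss* is a round in which it makes no request although some eligible action has $d(\widehat y_{t,a},g_{t,a})\in(\varepsilon,2\varepsilon]$.

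**Lemma 9** (Services and misses)**.** *A good auditor is never retired and has at most $16B/\kappa$ misses.*

*Proof.* Let $N$ and $D$ count its services and misses so far. A child of $S$ with weight $\omega(S)\binom nk^\beta z(k)$ contributes

$$\omega(S)P_O(S)^\beta z(k)\pi_{S,a}(k)^\beta\ \text{ to }\Phi,\qquad\omega(S)P_g(S)^\beta z(k)\mathrm{Bin}_{g_{t,a}}(k)^\beta\ \text{ to }\Psi_g.$$

**Upper bound on $\Phi$.** Apply Hölder's inequality over $k$, then concavity over $S$. Test multiplies $\Phi$ by at most

$$\bar\pi_a(\mathrm{Near}_a)^\beta\le(1+1/T-\theta)^\beta\le e^{1/T-\beta\theta}.$$

Branch is applied only when $\bar\pi_a(\mathrm{Far}_a)<\theta$ for every eligible $a$. By (3), its factor is at most $1+\kappa A\Gamma\theta^\beta=1+1/T$. Thinning preserves $\Phi$. Thus, at all times,

$$\Phi\le e^{1-\beta\theta N}.\tag{5}$$

**Lower bound on $\Psi_g$.** For $r,s\ge0$,

$$r^{1-\beta}s^\beta\ge(1-\beta)r+\beta s-(\sqrt r-\sqrt s)^2.\tag{6}$$

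Indeed, the weighted arithmetic–geometric mean gaps for $\beta$ and $1-\beta$ are nonnegative and sum to at most $(\sqrt r-\sqrt s)^2$.

In a served round, (4) gives $e_t\le\varepsilon/4$. By (1), both $\mathrm{Bin}_{\widehat y_{t,a}}$ and $\mathrm{Bin}_{g_{t,a}}$ put mass at least $1-2/T^2$ on $\mathrm{Near}_a$. By (2) and (6), Test multiplies $\Psi_g$ by

$$\sum_{k\in\mathrm{Near}_a}\mathrm{Bin}_{\widehat y_{t,a}}(k)^{1-\beta}\,\mathrm{Bin}_{g_{t,a}}(k)^\beta\ge1-2/T^2-ne_t^2.$$

Branch never decreases $\Psi_g$. On a miss at $a$, we have $m_a\ge\mathrm{Bin}_{g_{t,a}}$. By (1) and $\kappa\le1$, the factor is then at least

$$1+\kappa\,\mathrm{Bin}_{g_{t,a}}(\mathrm{Far}_a)\ge1+\kappa/2\ge e^{\kappa/4}.$$

The lower bounds for all Test and thinning factors have product at least $1-2/T-1/10-1/10\ge1/2$. By induction,

$$\Psi_g\ge\tfrac12e^{\kappa D/4}.\tag{7}$$

Lemma 2 applies at each step of this induction, because (5) and (7) give $\Psi_g\ge\Phi/6$.

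**Comparison.** Admissibility gives $\Psi_g\le e^{\beta(B+1)}\Phi$. Combining this with (5) and (7),

$$\beta\theta N+\kappa D/4\le\beta B+3\le4\beta B.$$

Hence $N\le4B/\theta$ and $D\le16B/\kappa$. □

### C.4 Regret and the number of calls

*Proof of Theorem 4.* Since $\theta\le2\le B$, every auditor is served at most $4B/\theta+1\le5B/\theta$ times. The number of rounds serving scale $\varepsilon$ is therefore

$$W_\varepsilon\le\lceil70nB\rceil\frac{5B}\theta=\mathcal O\Big(\frac{B^2R_\beta\log T}\varepsilon\Big).\tag{8}$$

Replacing $f^*$ by $g$ and discarding the failure event of Lemma 8 changes expected regret by at most two. Let $a_t^*$ minimize $g_{t,a}$. The regret in round $t$ is

$$\big(g_{t,a_t}-\widehat y_{t,a_t}\big)+\big(\widehat y_{t,a_t}-\widehat y_{t,b_t}\big)+\big(\widehat y_{t,b_t}-g_{t,a_t^*}\big).$$

The first terms sum to at most $\sqrt{7BT}$, by Lemma 8 and Cauchy–Schwarz. By eligibility, the second terms sum to at most $\sum_\varepsilon2\varepsilon W_\varepsilon=\mathcal O(B^2R_\beta\log^2T)$.

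Suppose the third term is positive, and put $r=d(\widehat y_{t,a_t^*},g_{t,a_t^*})$. Then

$$g_{t,a_t^*}<\widehat y_{t,b_t}\le\widehat y_{t,a_t^*}\le g_{t,a_t^*}+r.$$

Rounds with $r\le T^{-1/2}$ contribute at most $\sqrt T$. Otherwise $r\in(\varepsilon,2\varepsilon]$ for some scale. The third term is then at most $2\varepsilon$, and $a_t^*$ is eligible at that scale. Consider that scale's good auditor.

- If it makes a request, an auditor of scale at least $\varepsilon$ is served. By (8), there are $\mathcal O(B^2R_\beta\log T/\varepsilon)$ such rounds.
- Otherwise the round is a miss. By Lemma 9, there are at most $16BA\Gamma\theta^\beta T\le16BA\Gamma R_\beta/\varepsilon$ such rounds.

Multiplying by $2\varepsilon$ and summing over the $\mathcal O(\log T)$ scales proves the regret bound.

There are $T^{\mathcal O(1)}$ auditors. By Lemma 2, each holds $e^{\beta B}T^{\mathcal O(1)}$ datasets when it probes. By Lemma 1, each probe takes $T^{\mathcal O(1)}$ calls. This proves the call bound. □

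*Proof of Corollary 5.* For every fixed $0<\beta'<\min\{\beta,1\}$, the reduction of Theorem 4 with parameter $\beta'$ eventually uses at most $Q$ calls. When $\beta=0$, use the trivial upper bound $T$.

If $\beta<1$, Theorem 3 eventually applies with $M=\lfloor e^{B-2}\rfloor$ and any fixed $\beta''\in(\beta,1]$. Additional actions can duplicate action 1. If $\beta\ge1$, use the classical $\Omega(\sqrt T)$ bandit lower bound (Auer et al., 2002). It uses a class of $A$ context-free functions and holds even when that class is known.

Letting $\beta'$ and $\beta''$ approach their limits completes the proof. □
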